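\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cn}{C^{(n)}}

\title{Optimal data length for evaluating the degree-wise information processing capacity in reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information processing capacity (IPC) of a reservoir is usually reported as a sum over all polynomial targets of a given degree $n$.
Saito's asymptotic expansion evaluates one term of this sum from data of length $T$, with a fluctuation $O(T^{-1/2})$.
We determine how much of this accuracy any method can retain for the sum.
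We consider one record driven by independent uniform inputs, a fixed degree, and a fixed number of bounded nodes whose covariance is bounded below.
If the nodes are within $L^4$ distance $\delta$ of functions of the last $m$ steps, the optimal worst-case error for $n\ge2$ is of order $\min\{1,(\sqrt{m/T}+\delta)\sqrt{1+m^n/T}\}$.
The required data length is thus $m^{(n+1)/2}+\delta^2m^n$, whereas $m^{n/2}$ independent samples suffice when $\delta=0$.
The second term comes from a reservoir with no capacity that uses a faint long memory to imitate one with positive capacity.
We also find the optimal exponent when the distance $\delta$ decays as $m^{-\alpha}$.
For $n\ge3$, the worst-case error $O(T^{-1/2})$ is attainable if and only if $\alpha\ge n/4$.
\end{abstract}

\section{Introduction}
Reservoir computing (RC) processes a time series by driving a fixed dynamical system and training only a linear readout~\cite{jaeger}.
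The information processing capacity (IPC) measures how well the readout reproduces a target function of the past inputs~\cite{dambre,kubota}.
To characterize a reservoir, one adds the IPCs of all orthogonal polynomial targets of degree $n$.
We call this sum the degree-$n$ IPC.
It is the memory capacity for $n=1$, and it measures nonlinear processing for $n\ge2$.

The IPC is defined for infinitely long data, and a record of length $T$ biases it by $O(1/T)$.
There are of order $m^n$ targets with delays below $m$, so small errors accumulate in the sum.
The usual remedy is to discard the IPCs below a threshold of order $1/T$~\cite{dambre,kubota}.
However, a unit of capacity spread evenly over the targets stays below such a threshold until $T$ is of order $m^n$.
Saito~\cite{saito} expanded the training and test IPCs of a fixed target, taking time correlations into account, and removed the $1/T$ bias by fitting.
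The remaining fluctuation is $O(T^{-1/2})$.
Later, Uma Ramachandran and Massar~\cite{ramachandran} used Richardson extrapolation for systems without memory.
Benavoli, Binder and Chen~\cite{benavoli} estimated a weighted sum of IPCs by a kernel statistic with its diagonal removed, and Kotoku et al.~\cite{kotoku} used a sum over targets to reconstruct the noise-free covariance of a noisy reservoir.
To our knowledge, the best possible accuracy for the degree-$n$ IPC has not been determined.

For independent samples, this is a classical problem of estimating a quadratic functional.
A sum of $N$ squared coefficients can be estimated from about $\sqrt N$ samples~\cite{ingster,kong}, and the error $T^{-1/2}$ is attainable above a critical smoothness~\cite{bickel}.
If the reservoir has memory $m$, keeping every $m$-th state gives independent samples, so $T\gg m^{n/2+1}$ suffices.
These results do not say whether the extra factor $m$ is necessary.
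Nor do they cover a memory that fades without ever vanishing.

In this paper, we prove lower bounds for all estimators based on one record with independent uniform inputs, and we construct an estimator that attains them.
The degree and the number of nodes are fixed, the nodes are bounded, and their covariance is bounded below.
Two effects appear that are absent for independent samples.
First, time correlation costs exactly one degree: the critical length for memory $m$ is $m^{(n+1)/2}$.
Second, for $n\ge2$, a residual memory of size $\delta$ causes an error of order $\min\{1,\delta\sqrt{1+m^n/T}\}$, which can be far larger than $\delta$.
For polynomially fading memory, we obtain the optimal exponent of the error, and hence the range in which the accuracy of Ref.~\cite{saito} extends to the sum.

Section 2 fixes the setting.
Section 3 states the results and proves the upper bounds.
Section 4 constructs the three examples that give the lower bounds, and Section 5 is a summary.
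The proofs of three lemmas are in the appendices.

\section{Review of RC and the degree-$n$ IPC}
The inputs $u_t$, $t\in\mathbb Z$, are independent and uniform on $[-1,1]$.
We allow unobserved i.i.d.\ noise vectors $v_t$, independent of the inputs, and write $\omega_t=(u_t,v_t)$.
As in Section 3.1 of Ref.~\cite{saito}, we regard a reservoir as a time-independent measurable function of the past,
\begin{align}
 x_t=x(\omega_t,\omega_{t-1},\ldots)\in[-1,1]^d,\qquad J=\Cov(x_0)\succeq I/10 .
 \label{eq:reservoir}
\end{align}
The two bounds in Eq.~(\ref{eq:reservoir}) are assumed throughout.
The reservoir is \emph{noise-free} if it depends only on the inputs.

Let $L_k$ be the Legendre polynomials and $\phi_k=\sqrt{2k+1}\,L_k$.
For a sequence $s=(s_0,s_1,\ldots)$ of nonnegative integers with finite sum $|s|$, the target is
\begin{align}
 \Phi_s(t)=\prod_{i\ge0}\phi_{s_i}(u_{t-i}).
\end{align}
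These targets are orthonormal.
For $|s|\ge1$ and a readout with a bias term, the true IPC of $\Phi_s$ is $b_s^\top J^{-1}b_s$, where $b_s=\E[x_0\Phi_s(0)]$.
For $n\ge1$, the degree-$n$ IPC is
\begin{align}
 \Cn(x)=\sum_{|s|=n}b_s^\top J^{-1}b_s=\Tr(J^{-1}Q),\qquad Q=\sum_{|s|=n}b_sb_s^\top .
\end{align}
It lies in $[0,d]$ by Bessel's inequality~\cite{dambre}.

Next, we quantify the memory.
A time-independent function of the past has \emph{memory} $\ell$ if it depends only on $\omega_t,\ldots,\omega_{t-\ell+1}$.
With $\|\cdot\|_q$ denoting the $L^q$ norm, we define
\begin{align}
 \delta_x(\ell)=\max_{1\le i\le d}\ \inf\{\|x_{0,i}-g_0\|_4 : g\text{ has memory }\ell\}.
\end{align}
This is nonincreasing in $\ell$.
We consider two classes of reservoirs,
\begin{align}
 \mathcal M(m,\delta)=\{x:\delta_x(m)\le\delta\},\qquad
 \mathcal P(\alpha)=\{x:\delta_x(\ell)\le\ell^{-\alpha}\text{ for all }\ell\ge1\}.
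\end{align}
The first expresses what is assumed when the delays are cut off at $m$.
The second describes polynomially fading memory.
For a class $\mathcal X$, the optimal worst-case error is
\begin{align}
 \mathcal E_T(\mathcal X)=\inf_{\hat C}\ \sup_{x\in\mathcal X}\ \E\,|\hat C-\Cn(x)|,
\end{align}
where $\hat C$ ranges over all measurable functions of the record $(u_t,x_t)_{t=1}^T$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $d$, and also on $\alpha$ for $\mathcal P(\alpha)$.
We use two standard facts.
First, if $p$ is a polynomial of degree at most $2n$ in any number of independent uniform variables~\cite{carbery}, or of independent symmetric signs~\cite[Chapter 9]{odonnell}, then
\begin{align}
 \|p\|_4\le\|p\|_6\lesssim\|p\|_2 .
 \label{eq:hyper}
\end{align}
Second, if $f$ has memory $\ell$, its autocovariances vanish from lag $\ell$ on, and therefore
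\begin{align}
 \Bigl\|\frac1W\sum_{t=1}^Wf_t-\E f_0\Bigr\|_2\le\|f_0\|_2\sqrt{2\ell/W}.
 \label{eq:average}
\end{align}

\section{Evaluation of the degree-$n$ IPC}
\subsection{Optimal errors}
\begin{theorem}\label{thm:M}
Let $n\ge2$. For all integers $m,T\ge1$ and all $0\le\delta\le1$,
\begin{align}
 \mathcal E_T(\mathcal M(m,\delta))\asymp\min\left\{1,\ \left(\sqrt{\frac mT}+\delta\right)\sqrt{1+\frac{m^n}T}\right\}.
 \label{eq:rateM}
\end{align}
For $n=1$, the lower bound holds for all these parameters, and the upper bound holds if $\delta\le m^{-1/4}$.
\end{theorem}

Thus, for $n\ge2$, the error can tend to zero if and only if $\delta\to0$ and $T/(m^{(n+1)/2}+\delta^2m^n)\to\infty$.

\begin{theorem}\label{thm:P}
Let $n\ge1$, $\alpha>0$ and $T\ge2$, and put
\begin{align}
 \beta=\min\Bigl\{\alpha,\frac12\Bigr\},\qquad
 \gamma=\min\Bigl\{\beta,\ \frac{2\alpha(2\beta+1)}{4\alpha+n}\Bigr\}.
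\end{align}
If $\alpha\ne1/2$, then $\mathcal E_T(\mathcal P(\alpha))\asymp T^{-\gamma}$.
If $\alpha=1/2$, then $T^{-\gamma}\lesssim\mathcal E_T(\mathcal P(\alpha))\lesssim T^{-\gamma}\log T$.
\end{theorem}

For $n=1,2$ we have $\gamma=\beta$.
For $n\ge3$ there are three regimes,
\begin{align}
 \gamma=\begin{cases}
  2\alpha(2\alpha+1)/(4\alpha+n), & 0<\alpha\le1/2,\\
  4\alpha/(4\alpha+n), & 1/2\le\alpha\le n/4,\\
  1/2, & \alpha\ge n/4 .
 \end{cases}
\end{align}
The last two have the form familiar from independent samples~\cite{bickel}.
The first is caused by the imitation in Section 4.3.
In both theorems, the upper bound allows noise, and the lower bound holds even for the noise-free members of the class.

\subsection{An estimator and its error}
Let $W=\lfloor T/4\rfloor$ and $m\le W$.
We use a training block $\mathcal I=\{W+1,\ldots,2W\}$ and a test block $\mathcal I'=\{3W+1,\ldots,4W\}$.
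Let $\mathcal S_m$ be the set of $s$ with $|s|=n$ and $s_i=0$ for $i\ge m$.
It has at most $m^n$ elements, and we write $\Phi(t)=(\Phi_s(t))_{s\in\mathcal S_m}$.
The estimator is
\begin{align}
 \hat C=\sum_{s\in\mathcal S_m}\hat b_s^\top\hat J^{-1}\hat b'_s,\qquad
 \hat b_s=\frac1W\sum_{t\in\mathcal I}(x_t-\hat\mu)\Phi_s(t),\qquad
 \hat b'_s=\frac1W\sum_{t\in\mathcal I'}(x_t-\hat\mu)\Phi_s(t).
 \label{eq:estimator}
\end{align}
Here, $\hat J$ is the sample covariance on $\mathcal I$, with the eigenvalues below $1/10$ raised to $1/10$.
For $\mathcal M(m,\delta)$, we take $\hat\mu=0$.
For $\mathcal P(\alpha)$, we take $m=\lceil T^{\gamma/(2\alpha)}\rceil$, and $\hat\mu$ is the sample mean on $\mathcal I$.

Each summand is a variant of the mean of the training and test IPCs of Ref.~\cite{saito}.
Indeed, if both use the same matrix $\hat J$ and the known target power $1$, they equal $\hat b_s^\top\hat J^{-1}\hat b_s$ and $2\hat b_s^\top\hat J^{-1}\hat b'_s-\hat b_s^\top\hat J^{-1}\hat b_s$.
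Such cross products are standard for independent samples~\cite{bickel,kong}.
For one record, we need the following two estimates, which are proved in Appendix A.
We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:cov}
Let $g$ be a bounded scalar function with memory $\ell$, and suppose that $\E g_0=0$ or $\ell\ge m$. Then
\begin{align}
 \Bigl\|\Cov\Bigl(\frac1W\sum_{t=1}^Wg_t\Phi(t)\Bigr)\Bigr\|_F\lesssim\|g_0\|_4^2\,\frac{\sqrt{\ell m^n}+\ell}W .
\end{align}
\end{lemma}

\begin{lemma}\label{lem:causal}
Let each $a_t\in[-1,1]$ be a function of $(\omega_{t'})_{t'\le t}$. Then
\begin{align}
 \E\,\Bigl|\frac1W\sum_{t=1}^Wa_t\Phi(t)\Bigr|^2\lesssim1+\frac{m^n+m^{1+n/2}}W .
\end{align}
\end{lemma}

\begin{proof}[Proof of the upper bounds]
A constant estimator has error at most $d$.
We may therefore assume $m\le W$ in Theorem~\ref{thm:M}, and $T$ large in Theorem~\ref{thm:P}.
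In the latter case, $\gamma\le\alpha$ gives $m\le2\sqrt T\le W/2$.

First, we decompose the state by the length of its memory.
Let $x^{(\ell)}_t=\E[x_t\mid\omega_t,\ldots,\omega_{t-\ell+1}]$.
Each component of $x-x^{(\ell)}$ has $L^2$ norm at most $\delta_x(\ell)$ and $L^4$ norm at most $2\delta_x(\ell)$.
We choose lengths $\ell_1<\cdots<\ell_r$, sizes $\eta_j$ and a center $\mu$ as follows.
\begin{itemize}
 \item For $\mathcal M(m,\delta)$, let $r=1$, $\ell_1=m$, $\eta_1=1$ and $\mu=0$.
 \item For $\mathcal P(\alpha)$, let $\ell_j=2^{j-1}$ with $W/2<\ell_r\le W$, $\eta_j=\ell_j^{-\alpha}$ and $\mu=\E x_0$.
\end{itemize}
In both cases, $m\le\ell_r\le W$ and $\sum_j\eta_j\lesssim1$. Put
\begin{align}
 g^1=x^{(\ell_1)}-\mu,\qquad g^j=x^{(\ell_j)}-x^{(\ell_{j-1})}\ \ (j\ge2),\qquad g=\sum_jg^j=x^{(\ell_r)}-\mu .
\end{align}
Each component of $g^j$ has $L^4$ norm $O(\eta_j)$ and satisfies the hypothesis of Lemma~\ref{lem:cov} with $\ell=\ell_j$. Define
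\begin{align}
 e_1=\sum_j\eta_j\sqrt{\ell_j/T},\qquad
 e_2=\begin{cases}\delta&\text{for }\mathcal M(m,\delta),\\ e_1&\text{for }\mathcal P(\alpha).\end{cases}
\end{align}
Then $\delta_x(\ell_r)\lesssim e_2$.
We apply Eq.~(\ref{eq:average}) to each $g^j$, and to the terms of the same telescoping sum for $x^{(\ell)}x^{(\ell)\top}$, whose $L^2$ norms are also $O(\eta_j)$.
This gives
\begin{align}
 \E\|\hat J-J\|_F\lesssim e_1+e_2,\qquad \|R_t\|_2\lesssim e_2,\qquad\text{where } R_t=x_t-\hat\mu-g_t .
 \label{eq:JR}
\end{align}
Raising the eigenvalues does not increase the first error, because it is the Frobenius projection onto a convex set containing $J$.

Next, we bound one entry of $\hat Q-Q$, where $\hat Q=\sum_{s\in\mathcal S_m}\hat b_s\hat b_s'^\top$.
Fix two nodes, possibly equal.
Unprimed symbols now refer to the first node and the block $\mathcal I$, and primed symbols to the second node and $\mathcal I'$. Put
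\begin{align}
 \hat B=\frac1W\sum_{t\in\mathcal I}(x_t-\hat\mu)\Phi(t),\qquad
 B=\frac1W\sum_{t\in\mathcal I}g_t\Phi(t)=b+Z,\qquad b=\E B=(b_s)_{s\in\mathcal S_m}.
\end{align}
The entry of $\hat Q$ is $\langle\hat B,\hat B'\rangle$.
Since $x^{(m)}$ is orthogonal to the degree-$n$ targets outside $\mathcal S_m$, the entry of $Q$ differs from $\langle b,b'\rangle$ by at most $\delta_x(m)^2$.

The remainder $R$ contributes
\begin{align}
 \langle\hat B,\hat B'\rangle-\langle B,B'\rangle
 =\frac1W\sum_{t\in\mathcal I'}R'_t\langle\hat B,\Phi(t)\rangle+\frac1W\sum_{t\in\mathcal I}R_t\langle\Phi(t),B'\rangle .
\end{align}
In each inner product on the right, one vector depends only on times up to $2W$, and the other only on later times.
Since $\E[\Phi(t)\Phi(t)^\top]=I$, the second moments of these inner products are $\E|\hat B|^2$ and $\E|B'|^2$.
We bound them by Lemma~\ref{lem:causal} with $a_t=x_t$, $1$ and $g'_t/2$, using $|\hat\mu|\le1$.
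The Cauchy--Schwarz inequality and Eq.~(\ref{eq:JR}) then give
\begin{align}
 \E|\langle\hat B,\hat B'\rangle-\langle B,B'\rangle|\lesssim e_2\sqrt{1+(m^n+m^{1+n/2})/T}.
\end{align}

It remains to bound $\langle Z,b'\rangle+\langle b,Z'\rangle+\langle Z,Z'\rangle$.
We have $\langle\Phi(t),b'\rangle=\sum_jp^j_t$, where $p^j_t$ is the orthogonal projection of $g'^j_t$ onto the span of the entries of $\Phi(t)$.
It has memory $\ell_j$, and $\|p^j_t\|_4\lesssim\eta_j$ by Eq.~(\ref{eq:hyper}).
As $\langle Z,b'\rangle$ is the centered average of $\sum_{i,j}g^i_tp^j_t$, Eq.~(\ref{eq:average}) gives
\begin{align}
 \|\langle Z,b'\rangle\|_2\lesssim\sum_{i,j}\eta_i\eta_j\sqrt{\max\{\ell_i,\ell_j\}/T}\lesssim e_1 .
\end{align}
The same holds for $\langle b,Z'\rangle$.
Write $Z=\sum_jZ^j$ according to $g=\sum_jg^j$.
The vectors $Z^i$ and $Z'^j$ are centered and independent, so Lemma~\ref{lem:cov} gives
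\begin{align}
 \E\langle Z^i,Z'^j\rangle^2=\Tr\bigl(\Cov(Z^i)\Cov(Z'^j)\bigr)\lesssim\eta_i^2\eta_j^2f_if_j,\qquad
 f_j=\sqrt{\ell_j/T}\,\sqrt{1+m^n/T}.
\end{align}
Hence
\begin{align}
 \|\langle Z,Z'\rangle\|_2\lesssim\Bigl(\sum_j\eta_j\sqrt{f_j}\Bigr)^2\le\sum_i\eta_i\sum_j\eta_jf_j\lesssim e_1\sqrt{1+m^n/T}.
\end{align}

Finally, $\hat C-\Cn=\Tr[\hat J^{-1}(\hat Q-Q)]+\Tr[(\hat J^{-1}-J^{-1})Q]$, and both inverses have operator norm at most $10$.
Collecting the estimates, we obtain
\begin{align}
 \E|\hat C-\Cn|\lesssim\delta_x(m)^2+e_1\sqrt{1+\frac{m^n}T}+e_2\sqrt{1+\frac{m^n+m^{1+n/2}}T}.
 \label{eq:upper}
\end{align}
For $n\ge2$, the term $m^{1+n/2}$ is at most $m^n$.
For $n=1$, it can be dropped in Theorem~\ref{thm:M} because $\delta m^{3/4}\le m^{1/2}$, and in Theorem~\ref{thm:P} because $m^{3/2}\lesssim T$.
In Theorem~\ref{thm:M}, $e_1=\sqrt{m/T}$ and $e_2=\delta$, which proves the claim.
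In Theorem~\ref{thm:P}, $e_1=e_2\lesssim T^{-\beta}$, with an extra factor $\log T$ if $\alpha=1/2$.
Moreover, $\delta_x(m)^2\le T^{-\gamma}$, and $T^{-\beta}\sqrt{m^n/T}\lesssim T^{-\gamma}$ because $\gamma(1+n/(4\alpha))\le\beta+1/2$.
\end{proof}

\subsection{Remarks on the results}
First, for a single target such as $\phi_n(u_t)$, Eq.~(\ref{eq:average}) alone gives the error $O(e_1+e_2)$.
Theorem~\ref{thm:M} says that summing over the targets multiplies this error by $\sqrt{1+m^n/T}$.
In $\mathcal P(\alpha)$ with $1/2<\alpha<n/4$, every fixed target can be evaluated with error $O(T^{-1/2})$, but their sum cannot.

Second, Eq.~(\ref{eq:estimator}) costs $O(Tm^n)$ operations as written.
It can also be computed in $O(T^2m)$ operations in the manner of Ref.~\cite{benavoli}, since $\langle\Phi(t),\Phi(t')\rangle$ is the coefficient of $z^n$ in $\prod_{i<m}\sum_{k\le n}\phi_k(u_{t-i})\phi_k(u_{t'-i})z^k$.
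The estimator uses the value of $m$ or $\alpha$.

Third, the lower bounds are worst-case statements, and the examples depend on $T$.
The examples are general functions of the past, such as the observed nodes of a larger system.
We do not claim the same bounds for a parametric family such as fully observed echo state networks.
Experiments that reset the reservoir or replay an input sequence are also outside our setting.

\section{Lower bounds by examples}
We construct three examples.
The first gives the error for a single target, the second the exponent $(n+1)/2$, and the third the amplification of $\delta$.
All are bounded and have finite memory, so they satisfy the limit theorems assumed in Ref.~\cite{saito} for every Legendre target.
It is enough to treat $d=1$, since further nodes can be filled with independent random signs.

The examples use noise, which the next lemma removes.
We say that $x$ lies in a class \emph{with margin} if it has finite memory, $J-I/10$ is positive definite, and each required inequality on $\delta_x(\ell)$ either is strict or holds because $x$ has memory $\ell$.

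\begin{lemma}\label{lem:test}
Let $\mathcal X$ be $\mathcal M(m,\delta)$ or $\mathcal P(\alpha)$, let $x^0$ lie in $\mathcal X$ with margin, and let $x^\theta$ depend on a random parameter $\theta$.
Suppose that, with probability at least $p$, $x^\theta$ lies in $\mathcal X$ with margin and $|\Cn(x^\theta)-\Cn(x^0)|\ge\Delta$.
Suppose also that the law of the record of $x^0$ and the $\theta$-averaged law of the record of $x^\theta$ have total variation distance at most $p/2$.
Then every estimator has worst-case error at least $p\Delta/8$ over the noise-free members of $\mathcal X$.
\end{lemma}

This is a version of the method of two mixed hypotheses~\cite{ingster,tsybakov} and is proved in Appendix B.

The first two examples hold a value for about $\ell$ steps, where $1\le\ell\le T$.
The noise marks each time independently with probability $1/\ell$.
We call $t$ \emph{active} if $(t-\ell,t]$ contains a mark, and we denote the last such mark by $\tau(t)$.
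The probability of being active is $\pi_\ell\ge1-1/e$.
The number $\nu$ of marks in $(1-\ell,T]$ satisfies $\E\nu\le2T/\ell$.
All noise variables introduced below are mutually independent.

\subsection{A simple model}
\begin{proposition}\label{prop:simple}
Let $1\le\ell\le T$ and $0<\eta\le1$.
There are two reservoirs with memory $\ell$, variance at least $1/4$ and $\delta_x(1)\le\eta/4$, whose records have total variation distance at most $1/2$, and whose degree-$n$ IPCs differ by $\gtrsim\eta\sqrt{\ell/T}$.
\end{proposition}

\begin{proof}
Let $\zeta_t$ be symmetric random signs.
Let $\zeta'_t$ be random signs with mean $+\rho$ in one reservoir and $-\rho$ in the other, where $\rho=c\sqrt{\ell/T}$ and $c$ is a small constant. Put
\begin{align}
 x_t=a_tL_n(u_t)+\frac{\zeta_t}2,\qquad
 a_t=\begin{cases}(1+\eta\zeta'_{\tau(t)})/4&\text{if $t$ is active},\\1/4&\text{otherwise.}\end{cases}
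\end{align}
Then $|x_t|\le1$, and the claims on the memory, the variance and $\delta_x(1)$ are immediate.
Given the other variables, the record is a function of $\nu$ of the signs $\zeta'$.
The Kullback--Leibler divergence is therefore $O(\rho^2\E\nu)=O(c^2)$, and Pinsker's inequality bounds the distance.
Only the target $\phi_n(u_t)$ is correlated with $x_t$, and
\begin{align}
 \Cn=\frac{(\E a_0)^2}{(\E a_0)^2+\mathrm{Var}(a_0)+(2n+1)/4},\qquad \E a_0=\frac{1\pm\eta\rho\pi_\ell}4 .
\end{align}
Since $\mathrm{Var}(a_0)$ is the same for both signs, the two values differ by $\gtrsim\eta\rho$.
\end{proof}

\subsection{A hidden polynomial}
Fix $k\ge n$, and let $K=\binom kn\asymp k^n$ and $\sigma_t=\mathrm{sgn}(u_t)$.
For the $n$-element subsets $S$ of $\{0,\ldots,k-1\}$, let $\theta_S$ be independent $\mathcal N(0,1/K)$ parameters, and put
\begin{align}
 \chi_S(t)=\prod_{i\in S}\sigma_{t-i},\qquad
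 p_\theta(t)=\sum_S\theta_S\chi_S(t),\qquad
 \bar p_\theta(t)=\frac1{\sqrt\ell}\sum_{j=0}^{\ell-1}p_\theta(t-j).
\end{align}
For fixed inputs and random $\theta$, the sequence $p_\theta(t)$ is Gaussian with covariance $I+H$, where
\begin{align}
 H_{tt}=0,\qquad H_{tt'}=\frac1K\sum_S\chi_S(t)\chi_S(t')\quad(t\ne t').
\end{align}
Let $\bar H_{tt'}=\ell^{-1}\sum_{j,j'=0}^{\ell-1}H_{t-j,t'-j'}$.
The next lemma says that the moving average behaves like a polynomial with at least of order $K/\ell$ free coefficients.

\begin{lemma}\label{lem:kernel}
For all $t,t'$, we have $\E\bar H_{tt'}=0$ and $\E\bar H_{tt'}^2\le4n^2\ell/K$.
\end{lemma}

\begin{proof}
The quantity $\ell K\bar H_{tt'}$ is a sum over at most $\ell^2K$ triples $(j,j',S)$ with $h=(t'-j')-(t-j)\ne0$.
Each term is $\prod_{i\in D}\sigma_i$, where $D=A\triangle(A+h)\ne\emptyset$ and $A=t-j-S$.
Terms with different $D$ are orthonormal and centered.
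It suffices to show that each $D$ arises from at most $4n^2\ell$ triples.

Suppose that $h>0$. Then $a=\min D=\min A$.
If $q\in\{1,\ldots,n\}$ is the least integer with $a+qh\notin A$, then $a+qh\in D$.
As $|D|\le2n$, the set $D$ leaves at most $2n^2$ positive values of $h$, and by symmetry at most $2n^2$ negative values.
For given $h$, the map $A\mapsto A\triangle(A+h)$ on finite sets is linear modulo $2$ with trivial kernel, so $D$ determines $A$.
Finally, $A$, $h$ and $j$ determine the triple.
\end{proof}

Let $\xi_t$ and $\xi'_t$ be standard Gaussian noise. For $\epsilon>0$, we define
\begin{align}
 x^\theta_t=\begin{cases}\tanh\bigl(\sqrt\epsilon\,\bar p_\theta(\tau(t))+\xi_{\tau(t)}\bigr)&\text{if $t$ is active},\\0&\text{otherwise.}\end{cases}
 \label{eq:hidden}
\end{align}
It has memory $k+2\ell-2$.
Let $x^0$ be obtained by replacing every $p_\theta(t)$ with $\xi'_t$.
It has memory $2\ell-1$ and is independent of the inputs, so $\Cn(x^0)=0$.

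\begin{proposition}\label{prop:hidden}
There is $\epsilon_0>0$, depending only on $n$, such that the following hold for $\epsilon\le\epsilon_0$.
\begin{enumerate}
 \item[(i)] With probability at least $1/24$ over $\theta$, the reservoir $x^\theta$ has variance greater than $1/10$, satisfies $\Cn(x^\theta)\gtrsim\epsilon$, and, if $\ell=1$, satisfies $\delta_{x^\theta}(1)\lesssim\sqrt\epsilon$.
 \item[(ii)] The reservoir $x^0$ has variance greater than $1/10$. The total variation distance between its record and the $\theta$-averaged record of $x^\theta$ is at most $2n\epsilon T/\sqrt{\ell K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The norms below are taken for fixed $\theta$. Put
\begin{align}
 \tilde p=\sum_{j=0}^{\ell-1}\Prob(\tau(0)=-j)\,\bar p_\theta(-j)=\sum_{i=0}^{2\ell-2}w_i\,p_\theta(-i),\qquad \sum_iw_i=\pi_\ell\sqrt\ell .
\end{align}
Since $\E H=0$, we have $\E_\theta\|\bar p_\theta(0)\|_2^2=1$ and $\E_\theta\|\tilde p\|_2^2=\sum_iw_i^2\ge\pi_\ell^2/2$.
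A nonnegative quadratic form $Y$ in a centered Gaussian vector satisfies $\E Y^2\le3(\E Y)^2$.
The Paley--Zygmund inequality therefore gives $\|\tilde p\|_2\ge\pi_\ell/2$ with probability at least $1/12$.
By Markov's inequality, with probability at least $1/24$ we have both this bound and $\|\bar p_\theta(0)\|_2^2\le24$.
Fix such a $\theta$.

The function $F(y)=\E\tanh(y+\xi_0)$ is odd, has $F'(0)>0$, and has a bounded third derivative.
By Eq.~(\ref{eq:hyper}),
\begin{align}
 \bigl\|\E[x^\theta_0\mid u]-F'(0)\sqrt\epsilon\,\tilde p\bigr\|_2\lesssim\epsilon^{3/2}\|\bar p_\theta(0)\|_6^3\lesssim\epsilon^{3/2}.
\end{align}
The projection of a product $\prod_{i\in A}\sigma_i$ with $|A|=n$ onto the degree-$n$ targets is $(\sqrt3/2)^n\prod_{i\in A}\phi_1(u_i)$.
Hence the projection of $\tilde p$ has norm $(\sqrt3/2)^n\|\tilde p\|_2$, and that of $x^\theta_0$ has norm $\gtrsim\sqrt\epsilon$ for small $\epsilon$.
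As the variance is at most $1$, we get $\Cn(x^\theta)\gtrsim\epsilon$.

Let $x^*$ be the reservoir in Eq.~(\ref{eq:hidden}) with $\epsilon=0$.
It has memory $\ell$ and variance $\pi_\ell\E\tanh^2\xi_0>1/5$.
Since $\tanh$ is $1$-Lipschitz, both $x^\theta$ and $x^0$ are within $O(\sqrt\epsilon)$ of $x^*$ in $L^4$.
This proves the rest of (i) and the first claim of (ii).

(ii) Condition on the inputs and the marks.
The record is a function of the arguments of $\tanh$ at the $\nu$ marks.
These form a centered Gaussian vector under both laws.
Their covariances satisfy $V_0,V_1\succeq I$ and $V_1-V_0=\epsilon\bar H$, with $\bar H$ restricted to the marks.
The sum of the two Kullback--Leibler divergences is
\begin{align}
 \frac{\epsilon^2}2\Tr(\bar HV_0^{-1}\bar HV_1^{-1})\le\frac{\epsilon^2}2\|\bar H\|_F^2 .
\end{align}
By Pinsker's inequality, the conditional distance is at most $\epsilon\|\bar H\|_F/2$.
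The marks are independent of the inputs, so Lemma~\ref{lem:kernel} gives $\E\|\bar H\|_F\le2n\sqrt{\ell/K}\,\E\nu\le4nT/\sqrt{\ell K}$.
\end{proof}

\subsection{An imitating reservoir}
We now take $\ell=1$, so that $x^\theta_t=\tanh(\sqrt\epsilon\,p_\theta(t)+\xi_t)$.
When $T\ll K$, an observer learns little about $\theta$, and the best prediction of the next state is small.
A reservoir can draw its next state from this predictive law, computed from its own past.
It then produces the same record without containing any fixed polynomial.

We use the sequential coupling that underlies Talagrand's transportation inequality~\cite{talagrand}, with random restarts to make it time-independent.
The power of data-dependent perturbations in high-dimensional testing is also known from robust mean testing, where an adversary replaces a fraction of the samples~\cite{canonne}.

\begin{proposition}\label{prop:imitate}
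Let $\ell=1$ and $\epsilon\le\epsilon_0$.
There is a reservoir $x^{\rm im}$ with memory $600T+k$ and variance greater than $1/10$ such that
\begin{align}
 \Cn(x^{\rm im})=0,\qquad \delta_{x^{\rm im}}(1)\lesssim\epsilon\sqrt{T/K},
\end{align}
and its record is within total variation distance $1/48$ of the $\theta$-averaged record of $x^\theta$.
\end{proposition}

\begin{proof}
Given the inputs, the sequence $\sqrt\epsilon\,p_\theta(t)+\xi_t$ with random $\theta$ is Gaussian with covariance $V=(1+\epsilon)I+\epsilon H\succeq I$.
Let $M=600T$, and let the noise declare a restart at each time independently with probability $1/(100T)$.
If $(t-M,t]$ contains no restart, put $z_t=\sqrt{1+\epsilon}\,\xi_t$.
Otherwise, let $\tau$ be the last restart in this interval.
Let $V_t$ be the restriction of $V$ to $\{\tau,\ldots,t-1\}$, let $h_t=(H_{tt'})_{\tau\le t'<t}$, and define recursively
\begin{align}
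 z_t=\epsilon\,h_t^\top V_t^{-1}(z_\tau,\ldots,z_{t-1})^\top+\sqrt{1+\epsilon-\rho_t}\;\xi_t,\qquad
 \rho_t=\epsilon^2h_t^\top V_t^{-1}h_t .
 \label{eq:imitate}
\end{align}
For $t=\tau$, the terms containing $h_t$ are zero.
The quantity under the square root is a Schur complement of $V$ and is positive.
We set $x^{\rm im}_t=\tanh z_t$, which is a time-independent function with memory $M+k$.

Eq.~(\ref{eq:imitate}) is the Gaussian conditioning formula.
Thus, given the inputs and the restarts, $(z_\tau,\ldots,z_t)$ is centered Gaussian with covariance $V$.
In particular, the conditional law of each $z_t$ is always $\mathcal N(0,1+\epsilon)$.
Each single state $x^{\rm im}_t$ is therefore independent of the input sequence, and $\Cn(x^{\rm im})=0$.
Its variance is at least $\E\tanh^2\xi_0>1/10$.

Consider the event that there is no restart in $[1,T]$ and at least one in $(T-M,0]$.
It is independent of the inputs and fails with probability at most $1/100+e^{-5}<1/48$.
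Given this event, the record has exactly the $\theta$-averaged law of the record of $x^\theta$.

Finally, given the inputs and the restarts, $z_t-\sqrt{1+\epsilon}\,\xi_t$ is either zero or centered Gaussian with variance
\begin{align}
 \rho_t+\bigl(\sqrt{1+\epsilon}-\sqrt{1+\epsilon-\rho_t}\bigr)^2\le2\rho_t\le2\epsilon^2\sum_{t-M<t'<t}H_{tt'}^2 .
\end{align}
By Eq.~(\ref{eq:hyper}) and Lemma~\ref{lem:kernel} with $\ell=1$,
\begin{align}
 \|z_t-\sqrt{1+\epsilon}\,\xi_t\|_4^2\lesssim\epsilon^2\sum_{t-M<t'<t}\|H_{tt'}\|_4^2\lesssim\epsilon^2T/K .
\end{align}
Comparing $x^{\rm im}_t$ with $\tanh(\sqrt{1+\epsilon}\,\xi_t)$, which has memory $1$, gives the bound on $\delta_{x^{\rm im}}(1)$.
\end{proof}

\subsection{Choice of the parameters}
We apply Lemma~\ref{lem:test} with $p=1$ to Proposition~\ref{prop:simple}, and with $p=1/24$ to the other examples.
Below, $c>0$ is a sufficiently small constant.

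\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:M}]
It suffices to obtain each of
\begin{align}
 \sqrt{m/T},\qquad\delta,\qquad m^{(n+1)/2}/T,\qquad\delta\sqrt{m^n/T},
\end{align}
truncated at $1$, as a lower bound up to a constant.
The terms containing $\delta$ are needed only if $\delta>0$.
Proposition~\ref{prop:simple} gives the first term with $(\ell,\eta)=(\min\{m,T\},1)$, and the second with $(\ell,\eta)=(T,\delta)$.
These two terms suffice if $m>T$ or $m<3n$, so we assume $3n\le m\le T$.

For the third term, take $k=\ell=\lfloor m/3\rfloor$ and $\epsilon=c\min\{1,\sqrt{\ell K}/T\}$ in Proposition~\ref{prop:hidden}.
Both $x^\theta$ and $x^0$ have memory $m$, and the distance is at most $1/48$.
The error is thus $\gtrsim\epsilon$, and $\sqrt{\ell K}\asymp m^{(n+1)/2}$.

For the fourth term, take $\ell=1$, $k=m$ and $\epsilon=c\min\{1,\delta\sqrt{K/T}\}$.
Then $x^\theta$ has memory $m$, and $\delta_{x^{\rm im}}(m)\le\delta_{x^{\rm im}}(1)<\delta$.
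Propositions~\ref{prop:hidden}(i) and~\ref{prop:imitate} give an error $\gtrsim\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:P}]
A reservoir with memory $M$, variance greater than $1/10$ and $\delta_x(1)<M^{-\alpha}$ lies in $\mathcal P(\alpha)$ with margin.
Hence Proposition~\ref{prop:simple} gives $T^{-1/2}$ with $(\ell,\eta)=(1,1)$, and $T^{-\alpha}$ with $(\ell,\eta)=(T,T^{-\alpha})$.
This settles the case $\gamma=\beta$.

Otherwise, $\gamma(1+n/(4\alpha))=\beta+1/2$.
Take $\ell=1$, $k=n\lceil T^{\gamma/(2\alpha)}\rceil$ and $\epsilon=cT^{-\gamma}$.
Then $k\lesssim\sqrt T$ and $\sqrt K\asymp T^{\beta+1/2-\gamma}$.
For $\theta$ as in Proposition~\ref{prop:hidden}(i), $x^\theta$ has memory $k$ and $\delta_{x^\theta}(1)\lesssim\sqrt c\,k^{-\alpha}$, so it lies in the class with margin.
If $\alpha\ge1/2$, we compare it with $x^0$, which has memory $1$; the distance is $O(\epsilon T/\sqrt K)=O(c)$.
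If $\alpha<1/2$, we compare it with $x^{\rm im}$, which has memory $O(T)$ and $\delta_{x^{\rm im}}(1)\lesssim\epsilon\sqrt{T/K}\lesssim cT^{-\alpha}$.
In both cases, Lemma~\ref{lem:test} gives an error $\gtrsim T^{-\gamma}$.
\end{proof}

\section{Summary}
We studied how accurately the sum of the IPCs of a fixed degree can be evaluated from one record with independent uniform inputs, for reservoirs satisfying Eq.~(\ref{eq:reservoir}).
For memory $m$, the critical data length is $m^{(n+1)/2}$.
It lies strictly between the number of independent samples needed and the length needed after subsampling.
For $n\ge2$, a residual memory of size $\delta$ adds the requirement $T\gg\delta^2m^n$, because a reservoir can use that memory to imitate a capacity it does not have.
For polynomially fading memory and $n\ge3$, the error $O(T^{-1/2})$ of a single target extends to the sum exactly when $\alpha\ge n/4$.
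A variant of the mean of the training and test IPCs attains these bounds without any threshold.

Two gaps remain in our bounds: the factor $\log T$ at $\alpha=1/2$, and the case $n=1$ with $\delta>m^{-1/4}$ in Theorem~\ref{thm:M}.
We have also not determined how the constants depend on the degree, the number of nodes and the smallest eigenvalue of $J$.

\appendix
\section{Covariance estimates}
\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Normalize $\|g_0\|_4=1$.
The covariance is $W^{-1}\sum_h\lambda_h\Gamma_h$, where $\lambda_h=\max\{0,1-|h|/W\}$ and $\Gamma_h=\Cov(g_0\Phi(0),g_h\Phi(h))$.
Let
\begin{align}
 r_h=\E[g_0g_h],\qquad G_h=g_0g_h-r_h,\qquad U_h=\E[\Phi(0)\Phi(h)^\top],\qquad b=\E[g_0\Phi(0)].
\end{align}
Then $|r_h|$, $\|G_h\|_2$ and $|b|$ are at most $1$, and
\begin{align}
 \Gamma_h=r_hU_h+D_h,\qquad D_h=\E[G_h\Phi(0)\Phi(h)^\top]-bb^\top .
\end{align}

First, each $U_h$ has entries $0$ or $1$, with at most $m^n$ ones.
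Different $U_h$ have disjoint supports, and $U_h=0$ for $|h|\ge m$.
Either hypothesis of the lemma gives $r_hU_h=0$ for $|h|\ge\ell$.
Therefore $\|\sum_h\lambda_hr_hU_h\|_F^2\le2\ell m^n$.

Next, we bound $D_h$.
It vanishes for $|h|\ge\max\{\ell,m\}$.
For $|h|\ge m$, the entries of $\Phi(0)\Phi(h)^\top$ are orthonormal, so Bessel's inequality gives $\|D_h\|_F\le2$.
For $|h|<m$, expand $\Phi_s(0)\Phi_{s'}(h)$ in the orthonormal Legendre products of the inputs.
There are $O(1)$ terms with coefficients $O(1)$, and the constant term is orthogonal to $G_h$.

A given nonconstant product $\Psi$ occurs for only $O(m^{n-1})$ pairs $(s,s')$.
To see this, note that $\Psi$ involves at most $2n$ inputs.
In every other input, $\Phi_s(0)$ and $\Phi_{s'}(h)$ must have equal degrees.
They therefore have the same total degree $n'$ in the inputs of $\Psi$, and $n'\ge1$.
There are $O(1)$ choices for these two parts, and at most $m^{n-n'}$ for the common remaining part.
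The Cauchy--Schwarz and Bessel inequalities now give $\|D_h\|_F^2\lesssim m^{n-1}$.
Altogether,
\begin{align}
 \sum_h\|D_h\|_F^2\lesssim m^n+\ell .
\end{align}

Finally, $g_0\Phi_s(0)$ depends only on the lags in $A_s=\{0,\ldots,\ell-1\}\cup\{i:s_i>0\}$.
The difference set $A_{s'}-A_s$ has $O(\ell)$ elements and contains every $h$ with $|h|<\ell$.
For $h$ outside it, the $(s,s')$ entry of $D_h$ equals that of $\Gamma_h$, which vanishes by independence.
Applying the Cauchy--Schwarz inequality to each entry, we obtain
\begin{align}
 \Bigl\|\sum_h\lambda_hD_h\Bigr\|_F^2\lesssim\ell\sum_h\|D_h\|_F^2\lesssim\ell m^n+\ell^2 ,
\end{align}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:causal}]
First, we show that $\E\langle\Phi(0),\Phi(h)\rangle^2\lesssim m^n$ for $h\ne0$.
This is a sum of bounded terms $\E[\Phi_s(0)\Phi_s(h)\Phi_{s'}(0)\Phi_{s'}(h)]$.
Let $A$ and $A'$ be the sets of input times in $\Phi_s(0)$ and $\Phi_{s'}(0)$.
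For $i\in A'$, take the least $j\ge0$ with $i-(j+1)h\notin A'$.
Then $j<n$, and $i-jh$ lies in $A'$ but not in $A'+h$.
Unless $i-jh\in A\cup(A+h)$, this input occurs in only one factor, and the term vanishes.
A nonzero term thus requires $A'\subset A+\{0,h,\ldots,nh\}$, which leaves $O(1)$ choices of $s'$ for each $s$.

Next, let $Y_t=\sum_{1\le t'\le t}a_{t'}\Phi(t')$ and $\Lambda^2=\max_{t\le W}\E|Y_t|^2$. We have
\begin{align}
 |Y_t|^2=\sum_{\substack{1\le t_1,t_2\le t\\|t_1-t_2|<m}}a_{t_1}a_{t_2}\langle\Phi(t_1),\Phi(t_2)\rangle
 +2\sum_{t_1=1}^ta_{t_1}\langle\Phi(t_1),Y_{t_1-m}\rangle .
\end{align}
By the first step and $\E|\Phi(t)|^2\le m^n$, the first sum has expectation $O(W(m^n+m^{1+n/2}))$.
In the second sum, $\Phi(t_1)$ is independent of $Y_{t_1-m}$, so each inner product has $L^2$ norm at most $\Lambda$.
Hence $\Lambda^2\le O(W(m^n+m^{1+n/2}))+2W\Lambda$, and the claim follows from $2W\Lambda\le2W^2+\Lambda^2/2$.
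\end{proof}

\section{Removal of the noise}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
We may assume that $\hat C\in[0,d]$.
Let $e$ be its worst-case error over the noise-free members of $\mathcal X$.
First, we show that its error is also at most $e$ at every $x$ that lies in $\mathcal X$ with margin.

Let $x$ have memory $M$.
Divide $[-1,1]$ into $q$ equal cells.
Let $\psi$ be a random function that is constant on each cell, with independent values distributed as $v_0$.
Replacing $v_t$ with $\psi(u_t)$ gives a noise-free function $x^\psi$ for each $\psi$.
Given finitely many inputs in distinct cells, the values $\psi(u_t)$ have the same joint law as the noise.
Therefore the $\psi$-averaged law of the record of $x^\psi$ is within total variation distance $(T+M)^2/q$ of the law of the record of $x$.

Let $f$ be a bounded function with memory $M$, and let $Y$ be the mean of $f(u,\psi(u))$ over the inputs.
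The same observation, applied to one input string and to two independent strings, gives $\E_\psi Y\to\E f$ and $\E_\psi Y^2\to(\E f)^2$ as $q\to\infty$.
Thus $Y\to\E f$ in probability.
We apply this to the first and second moments of $x$, to the products $x\Phi_s$ with $s\in\mathcal S_M$, and to $|x_i-g|^4$ for bounded approximations $g$ that witness the strict inequalities with $\ell<M$.
These are finitely many functions.
The other coefficients $b_s$ of degree $n$ vanish for both $x$ and $x^\psi$, and the substitution does not lengthen the memory of any function.
Hence $x^\psi\in\mathcal X$ with probability tending to $1$, and $\Cn(x^\psi)\to\Cn(x)$ in probability.
Averaging the error at $x^\psi$ over the event $x^\psi\in\mathcal X$ and letting $q\to\infty$ proves the claim.

Next, let $A$ be the event $|\hat C-\Cn(x^0)|\ge\Delta/2$.
By Markov's inequality, its probability is at most $2e/\Delta$ under $x^0$, and at least $p(1-2e/\Delta)$ under the $\theta$-averaged law.
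The assumption on the distance gives $p(1-2e/\Delta)\le2e/\Delta+p/2$, and therefore $e\ge p\Delta/8$.
\end{proof}

\end{document}
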